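# The economic lot-sizing problem with an emission constraint and indivisible items

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the lot-sizing problem with one global emission constraint and with cost and emission functions that are concave, nondecreasing and nonnegative. If items are divisible, some optimal solution is known to have at most one double-sourcing period, that is, a period with both production and incoming inventory. We ask how many such periods are needed if lot sizes must be integer. The answer is governed by the Fibonacci numbers $F_n$ and the golden ratio $\varphi$. For integer costs with optimal value $opt$, some optimal solution has $k$ double-sourcing periods with $F_{k+2}\le opt+1$, and this bound is tight for every $k$. For arbitrary real costs, $\log_\varphi(1/\varepsilon)+\mathcal O(\log\log(1/\varepsilon))$ double-sourcing periods suffice to satisfy the emission constraint at a cost of at most $(1+\varepsilon)opt$, whatever the horizon and the demand. In the worst case, at least $\log_\varphi(1/\varepsilon)-2$ are necessary. We use this structure to obtain a fully polynomial time approximation scheme (FPTAS) for the integer problem that never exceeds the emission capacity and needs only function values.

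## 1 Introduction

Many producers have to plan under a limit on their total emissions. Benjaafar et al. (2013) brought such limits into the lot-sizing model of Wagner and Whitin (1958). Retel Helmrich et al. (2015) study the model with concave costs, concave emissions and one constraint over the whole horizon, which they call ELSEC.

Without the constraint, there is an optimal solution in which no period has both production and incoming inventory. Retel Helmrich et al. show that the constraint does little harm to this property: a single *double-sourcing* period suffices (their Theorem 6). Their FPTAS for general costs and emissions is built around this period, and they note that the quantities produced for it may be fractional.

Fractional quantities cannot be used if the items are vehicles, containers or batches. In the classic model, integrality comes for free. Under an emission constraint it does not, and the integer optimum can exceed the divisible optimum by any factor. This raises the question of what remains of the structure theorem: *how many double-sourcing periods does an emission constraint force if items are indivisible?*

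In this paper, we answer this question for concave, nondecreasing and nonnegative functions.

- An optimal solution may need double-sourcing in every period but the first. However, among instances with integer costs, the smallest optimal value at which $k$ double-sourcing periods can be forced is exactly $F_{k+2}-1$. The same threshold applies to the emission capacity if emissions are integer (Theorems 4 and 5).
- For real data, the worst-case relative loss from allowing only $k\ge1$ double-sourcing periods lies between $\Omega(\varphi^{-k})$ and $\mathcal O(k^4\varphi^{-k})$, where $\varphi=(1+\sqrt5)/2$ (Theorem 10). This bound depends on neither the horizon nor the data, and the emission constraint is met exactly. With two emission constraints, no such bound exists (Corollary 6).
- The integer problem has an FPTAS with running time $\tilde{\mathcal O}(T^3\varepsilon^{-4}\log D)$, where $T$ is the number of periods and $D$ is the total demand (Theorem 13).

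Other work on lot-sizing with emission limits includes Absi et al. (2013), who compare several types of constraint, and Romeijn et al. (2014), who take a bi-objective view. Van Hoesel and Wagelmans (2001) give FPTASes for capacitated lot-sizing without a side constraint. Holzhauser et al. (2016) study network flows with a budget on linear or stepwise fees. We are not aware of an earlier structure theorem or FPTAS for the integer version of ELSEC.

Our bounds are close in spirit to sparsity results in integer programming. The pigeonhole exchange in Theorem 4 goes back to Eisenbrand and Shmonin (2006), and Aliev et al. (2018) bound the support of optimal solutions in a related way. Their bounds involve the number of equations or the minors of the constraint matrix, and do not identify the exact threshold for lot-sizing. Kuhlmann et al. (2024) show, under conditions on $A$, that an integer solution of $Ax=b$ can be made sparse with an exponentially small error in $b$. We follow them in removing one element at a time and summing the errors. In our setting, however, all constraints must continue to hold, and only the objective may suffer.

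The paper proceeds as follows. Section 2 defines the problem and Section 3 discusses its complexity. Section 4 contains the structural results and Section 5 the FPTAS. Section 6 concludes. The proof of the main technical lemma is in Appendix A.

## 2 Problem definition

The model is

$$\min\quad C=\sum_{t=1}^T\big(p_t(x_t)+h_t(I_t)\big)\tag{1}$$

$$\text{s.t.}\quad I_t=I_{t-1}+x_t-d_t,\qquad t=1,\dots,T,\tag{2}$$

$$I_0=I_T=0,\qquad x_t,I_t\in\mathbb Z_{\ge0},\qquad t=1,\dots,T,\tag{3}$$

$$E=\sum_{t=1}^T\big(\hat p_t(x_t)+\hat h_t(I_t)\big)\le\hat C.\tag{4}$$

Here $x_t$ is the production in period $t$, $I_t$ is the inventory at its end, and $d_t\in\mathbb Z_{\ge0}$ is the demand. We write $D_t=d_1+\dots+d_t$ and $D=D_T$.

The cost functions $p_t,h_t$ and the emission functions $\hat p_t,\hat h_t$ are defined on the nonnegative integers. They are nonnegative, nondecreasing and concave, meaning that their increments are nonincreasing. Set-up costs and set-up emissions are therefore included. By monotonicity, $I_T=0$ is no restriction. We call problem (1)–(4) ELSEC-INT.

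A *plan* is a vector $z=(x,I)$ that satisfies (2) and (3). It is *feasible* if it also satisfies (4). We assume that a feasible plan exists and denote the optimal value by $opt$. The *overlap* of period $t$ is $\min\{I_{t-1},x_t\}$. A period with positive overlap is a *double-sourcing period*.

We use concavity in the following form. Let $z_a\ge1$ be a variable of a plan, let $f_a$ be its cost function, and let $g_a=f_a(z_a)-f_a(z_a-1)$. Then

$$0\le g_az_a\le f_a(z_a),\qquad f_a(y)\le f_a(z_a)+g_a(y-z_a)\quad\text{for all }y\in\mathbb Z_{\ge0}.\tag{5}$$

The same holds for emissions, with slopes $\hat g_a$.

The Fibonacci numbers are $F_0=0$, $F_1=1$ and $F_{n+2}=F_{n+1}+F_n$. By induction,

$$\sum_{1\le j\le k,\ k-j\text{ even}}F_{j+1}=F_{k+2}-1\qquad(k\ge0).\tag{6}$$

## 3 Complexity results

If all functions are linear, the divisible problem is a linear programme. A small change to the reduction of Retel Helmrich et al. shows that the integer problem remains hard in this case.

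**Theorem 1** *ELSEC-INT is $\mathcal{NP}$-hard, even if all functions are linear. Moreover, the ratio of $opt$ to the optimal value with divisible items is unbounded.*

**Proof** Take a KNAPSACK instance with profits $a_i$, weights $b_i$ $(i=1,\dots,n)$ and capacity $\hat C$. Let $T=2n$, $d_{2i-1}=0$ and $d_{2i}=1$. A unit produced in period $2i-1$ costs $a_i$ and emits nothing. A unit produced in period $2i$ is free and emits $b_i$. Holding emits nothing, is free in odd periods, and costs $1+\sum_i a_i$ per unit in even periods.

An optimal plan produces unit $i$ in period $2i-1$ or $2i$. Hence $opt$ equals $\sum_i a_i$ minus the optimal knapsack profit.

For the second statement, take $n=1$, $a_1=b_1=N$ and $\hat C=N-1$. Then $opt=N$, whereas producing $1/N$ of the unit in period 1 is feasible and costs 1. □

## 4 Structural properties

### 4.1 Moving production between periods

Fix a plan $z$ with double-sourcing periods $v_1<\dots<v_k$. Let $u_j$ be the last period before $v_j$ with positive production. Let $\pi(j)=j+1$ if $j<k$ and $u_{j+1}=v_j$, and let $\pi(j)=0$ otherwise.

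For $s\in\mathbb Z^k$, consider moving $s_j$ units of production from period $v_j$ to period $u_j$, for all $j$ simultaneously. With the convention $s_0=0$, this changes $I_{v_j-1}$ by $s_j$ and $x_{v_j}$ by $s_{\pi(j)}-s_j$.

We record these changes in a graph $H$ with vertices $0,1,\dots,k$. For each $j\ge1$, it has an edge $\alpha_j$ between $j$ and $0$ and an edge $\beta_j$ between $j$ and $\pi(j)$. Define $c\in\mathbb Z_{\ge1}^{2k}$ and the matrix $B$, both indexed by the edges, by

$$c_{\alpha_j}=I_{v_j-1},\qquad c_{\beta_j}=x_{v_j},\qquad (Bs)_{\alpha_j}=s_j,\qquad (Bs)_{\beta_j}=s_{\pi(j)}-s_j.$$

Thus $B$ is an incidence matrix of $H$ with the column of vertex 0 deleted. Let

$$W=\{c+Bs:\ s\in\mathbb Z^k,\ c+Bs\ge0\}.$$

For $w=c+Bs\in W$, let $z(w)$ be the result of the move $s$. By the *components* of a set of edges, we mean the components of the graph that it forms on all $k+1$ vertices.

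**Lemma 2** *There are vectors $\gamma,\hat\gamma\ge0$ with $\gamma\cdot c\le C(z)$ and $\hat\gamma\cdot c\le E(z)$ such that, for every $w\in W$, $z(w)$ is a plan with*

$$C(z(w))\le C(z)+\gamma\cdot(w-c),\qquad E(z(w))\le E(z)+\hat\gamma\cdot(w-c).$$

*Its double-sourcing periods are the $v_j$ with $w_{\alpha_j}>0$ and $w_{\beta_j}>0$. If the cost (emission) functions are integer-valued, then $\gamma$ (respectively $\hat\gamma$) is integer.*

**Proof** We assign every variable that a move can change to one edge:

- $I_{u_j},\dots,I_{v_j-1}$ are assigned to $\alpha_j$;
- $x_{v_j}$ is assigned to $\beta_j$;
- $x_{u_j}$ is assigned to $\alpha_j$ if $u_j$ is not a double-sourcing period. Otherwise $u_j=v_{j-1}$, and the previous rule applies.

A variable assigned to $e$ changes by $(Bs)_e$. Its value in $z$ is at least $c_e$, because nothing is produced strictly between $u_j$ and $v_j$, and because $I_{u_j-1}=0$ in the third case. So $z(w)$ is nonnegative, and it clearly satisfies (2).

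Variables that are zero in $z$ remain zero, which gives the statement on double-sourcing periods. Finally, let $\gamma_e$ and $\hat\gamma_e$ be the sums of the slopes $g_a$ and $\hat g_a$ of the variables assigned to $e$, and apply (5). □

The Fibonacci numbers enter through the following family of moves.

**Lemma 3** *There is a set $\mathcal F\subseteq\mathbb Z^k$ of $F_{k+2}$ vectors such that, for each edge $e$, the numbers $(Bs)_e$ with $s\in\mathcal F$ lie in a set of two consecutive integers.*

**Proof** Let $s_j=(-1)^j\sigma_j$, where $\sigma$ ranges over the $F_{k+2}$ vectors in $\{0,1\}^k$ without two adjacent ones. Then $(Bs)_{\alpha_j}\in\{0,(-1)^j\}$. Furthermore, $(Bs)_{\beta_j}$ equals $(-1)^{j+1}\sigma_j$ or $(-1)^{j+1}(\sigma_j+\sigma_{j+1})$, so it lies in $\{0,(-1)^{j+1}\}$. □

### 4.2 Optimal plans

**Theorem 4** *There is an optimal plan whose number $k$ of double-sourcing periods satisfies*

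*(a) $F_{k+2}\le opt+1$, if the cost functions are integer-valued;*

*(b) $F_{k+2}\le\hat C+1$, if the emission functions are integer-valued.*

**Proof** Among the optimal plans with the lowest emissions, let $z$ be the lexicographically smallest. Suppose that (a) fails. The $F_{k+2}$ integers $\gamma\cdot Bs$, $s\in\mathcal F$, lie in an interval of length $\sum_e\gamma_e\le\gamma\cdot c\le opt$. So two of them coincide, say those of $s$ and $s'$.

The vector $y=B(s-s')$ is nonzero, has entries in $\{0,\pm1\}$ and satisfies $\gamma\cdot y=0$. Hence $z(c+y)$ and $z(c-y)$ are distinct plans with midpoint $z$ and costs of at most $opt$. If $\hat\gamma\cdot y\ne0$, one of them has lower emissions than $z$. If $\hat\gamma\cdot y=0$, both have emissions of at most $E(z)$, and one is lexicographically smaller than $z$. Both cases contradict the choice of $z$.

If (b) fails, the same argument gives such a vector $y$ with $\hat\gamma\cdot y=0$. Both plans then have emissions of at most $E(z)$. If $\gamma\cdot y\ne0$, one of them costs less than $opt$. Otherwise we obtain the same lexicographic contradiction. □

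Both bounds are attained. The construction is a signed form of Zeckendorf's representation of integers by nonadjacent Fibonacci numbers.

**Theorem 5** *For every $k\ge1$, there is an instance with $T=k+1$, linear functions with integer coefficients and $opt=F_{k+2}-1$, whose unique optimal plan has $k$ double-sourcing periods. There is also such an instance with $\hat C=F_{k+2}-1$ instead of $opt=F_{k+2}-1$.*

**Proof** Let $d_1=0$, $d_2=\dots=d_k=1$ and $d_{k+1}=2$. Let $z^*$ be the plan that produces one unit in every period. It has $I_1=\dots=I_k=1$, so periods $2,\dots,k+1$ are all double-sourcing.

Describe an arbitrary plan by $s_j=I_j-1$ for $j=1,\dots,k$, and put $s_0=s_{k+1}=0$. Then $x_t=1+s_t-s_{t-1}$, so

$$-1\le s_j\le k,\qquad s_{j-1}\le s_j+1\qquad(j=1,\dots,k).\tag{7}$$

For $1\le j\le k$ with $k-j$ even, let the unit production cost be $F_j$ and the unit holding cost $F_{j-1}$. All other costs are zero. By (6),

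$$C(z)=F_{k+2}-1+A(s),\qquad\text{where }A(s)=\sum_{j=1}^k(-1)^{k-j}F_{j+1}s_j.$$

We claim that if $s\ne0$ and $A(s)=0$, then the last nonzero entry $s_m$ is positive. Suppose instead that $s_m=-1$. Grouping the earlier terms in pairs gives

$$(-1)^{k-m}A(s)=-F_{m+1}+\sum_{1\le j<m,\ m-j\text{ odd}}\big(F_js_{j-1}-F_{j+1}s_j\big).$$

By (7), each term of the sum is at most

$$F_j(s_j+1)-F_{j+1}s_j=F_{j+1}-(F_{j+1}-F_j)(s_j+1)\le F_{j+1}.$$

By (6), the sum is at most $F_{m+1}-1$. So $A(s)\neq0$, which proves the claim.

We now define the emissions. Let $Q=k+2$ and $G(s)=\sum_jQ^js_j$. By (7), $|G(s)|<Q^{k+1}$, and $G(s)$ has the sign of the last nonzero entry of $s$. Let holding emit nothing, and choose nonnegative integer unit production emissions with

$$\hat p_j-\hat p_{j+1}=Q^j-Q^{k+1}(-1)^{k-j}F_{j+1}\qquad(j=1,\dots,k).$$

Then $E(z)-E(z^*)=G(s)-Q^{k+1}A(s)$. This is positive if $A(s)\le-1$. By the claim, it is also positive if $A(s)=0$ and $s\ne0$. Therefore,

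$$z\ne z^*\ \text{ and }\ C(z)\le C(z^*)\quad\Longrightarrow\quad E(z)>E(z^*).\tag{8}$$

With $\hat C=E(z^*)$, the plan $z^*$ is the unique optimum. For the second statement, interchange costs and emissions, take $\hat C=F_{k+2}-1$, and apply (8) again. □

**Corollary 6** *With two emission constraints, there are linear instances for every $T\ge2$ in which the only feasible plan has $T-1$ double-sourcing periods.*

**Proof** Use $C(z)\le C(z^*)$ and $E(z)\le E(z^*)$ as the two constraints and apply (8). □

### 4.3 Near-optimal plans

We now drop all integrality assumptions on costs and emissions. The next lemma applies a standard device of budgeted optimisation (see, e.g., Ravi and Goemans, 1996): solve a linear programme and round along an edge of the underlying integral polytope.

**Lemma 7** *Let $w\in W$ and let $L$ be a set of edges of $H$. There is a $w'\in W$ that agrees with $w$ on $L$, satisfies*

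$$\hat\gamma\cdot w'\le\hat\gamma\cdot w,\qquad\gamma\cdot w'\le\gamma\cdot w+\sum_{e\notin L}\gamma_e,$$

*and is such that $L\cup\{e:w'_e=0\}$ has at most two components.*

**Proof** Minimise $\gamma\cdot Bs$ over all $s\in\mathbb R^k$ with

$$w+Bs\ge0,\qquad(Bs)_e=0\ \ (e\in L),\qquad\hat\gamma\cdot Bs\le0.$$

This region contains 0. It is bounded, because $-w_{\alpha_j}\le s_j\le s_{\pi(j)}+w_{\beta_j}$. Let $s^*$ be an optimal vertex, and let $L^*$ consist of $L$ and the edges on which $w+Bs^*$ vanishes. The rows of $B$ indexed by $L^*$ have rank at least $k-1$, so $L^*$ has at most two components.

Since $Bs^*$ is integer on $L^*$, the vector $s^*$ is integer on the component of vertex 0. On the other component $S$, if there is one, its entries have a common fractional part. If $s^*$ is integer, take $w'=w+Bs^*$.

Otherwise, let $s^-$ and $s^+$ be obtained by rounding all entries in $S$ down and up, respectively. This affects only the edges with exactly one end in $S$, none of which is in $L^*$. The value of $w+Bs^*$ on each of these edges is rounded to a neighbouring integer, so it stays nonnegative and changes by less than 1. As $s^*$ lies between $s^-$ and $s^+$, one of the two satisfies $\hat\gamma\cdot Bs\le0$. This one gives $w'$. □

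As a consequence, all overlaps but one can be made small.

**Lemma 8** *Let $z$ be a plan with $k$ double-sourcing periods and let $R\ge1$ be an integer. There is a plan $z'$ with $E(z')\le E(z)$, $C(z')\le(1+1/R)C(z)$ and at most $k$ double-sourcing periods, in which all periods but at most one have an overlap of at most $k(R-1)$.*

**Proof** Apply Lemma 7 to $c$ and $L=\{e:c_e<R\}$. Let $w$ be the result and let $z'=z(w)$. The cost bound follows from $\sum_{e\notin L}\gamma_e\le\gamma\cdot c/R$. Let $L'=L\cup\{e:w_e=0\}$, so that $w_e\le R-1$ on $L'$.

Suppose that $w_{\alpha_j}$ and $w_{\beta_j}$ both exceed $k(R-1)$. Then $\beta_j\notin L'$. Let $i\le j$ be the smallest index such that $\pi(l)=l+1$ and $\beta_l\in L'$ for all $i\le l<j$. For these $l$, inventory balance gives $w_{\alpha_{l+1}}\le w_{\alpha_l}+w_{\beta_l}$. Hence

$$w_{\alpha_l}\ge w_{\alpha_j}-(j-l)(R-1)>R-1\qquad(i\le l\le j),$$

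so none of $\alpha_i,\dots,\alpha_j$ is in $L'$.

It follows that $\{i,\dots,j\}$ is a component of $L'$ that does not contain 0 and has largest vertex $j$. There is at most one such component, so there is at most one such $j$. □

The main step is that one double-sourcing period out of many can be removed at an exponentially small cost.

**Lemma 9** *Let $\theta_k=2^{13}k^4/F_{k+2}$. If a plan $z$ has $k\ge1$ double-sourcing periods and $\theta_k\le1$, then there is a plan $z'$ with fewer double-sourcing periods, $E(z')\le E(z)$ and $C(z')\le(1+\theta_k)C(z)$.*

**Proof** See Appendix A. □

Let $\rho(k)$ be the smallest number such that every instance has a feasible plan with at most $k$ double-sourcing periods and costs of at most $(1+\rho(k))opt$.

**Theorem 10** *There is an absolute constant $c_0$ such that, for all $k\ge1$,*

$$\frac1{F_{k+3}-1}\le\rho(k)\le c_0\,k^4\varphi^{-k}.$$

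**Proof** Take the first instance of Theorem 5 with $k+1$ in place of $k$. It has $opt=F_{k+3}-1$, and every feasible plan with at most $k$ double-sourcing periods costs at least $opt+1$. This gives the lower bound.

Let $k_0$ be such that $\theta_j\le1$ for all $j>k_0$. For $k\ge k_0$, start from an optimal plan and apply Lemma 9 until at most $k$ double-sourcing periods remain. The emissions do not increase, and the costs grow by a factor of at most

$$\prod_{j>k}(1+\theta_j)\le\exp\Big(\sum_{j>k}\theta_j\Big)=1+\mathcal O(k^4\varphi^{-k}).$$

The finitely many remaining values of $k$ are covered by Lemma 8 with $R=1$, which gives $\rho(k)\le\rho(1)\le1$. □

Since $F_{k+3}\le\varphi^{k+2}$, we obtain the following.

**Corollary 11** *As $\varepsilon\downarrow0$, the smallest $k\geq1$ with $\rho(k)\le\varepsilon$ is at least $\log_\varphi(1/\varepsilon)-2$ and at most $\log_\varphi(1/\varepsilon)+\mathcal O(\log\log(1/\varepsilon))$.*

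## 5 Algorithms

A dynamic programme over all inventory levels takes time polynomial in $D$ rather than in $\log D$. Simply rounding these levels could violate (4). We use Section 4 to find a small set of levels that contains a feasible, near-optimal plan.

Throughout this section, $0<\varepsilon\le1$ and $D\ge2$. Let $\delta=\varepsilon/10$ and $R=\lceil1/\delta\rceil$. Choose $k=\mathcal O(\log(1/\delta))$ with $c_0k^4\varphi^{-k}\le\delta$, and let $M=k^2R$.

### 5.1 Reducing the number of inventory levels

Let $\Gamma$ consist of $0,1,\dots,2M$ and the numbers $\mu_0=2M$, $\mu_{i+1}=\lfloor(1+\delta)\mu_i\rfloor$, up to the first one that exceeds $D$. Since $2M\ge2/\delta$, we have $\mu_{i+1}\ge(1+\delta/2)\mu_i$. Hence $|\Gamma|=\mathcal O(M+\delta^{-1}\log D)$.

**Lemma 12** *There is a feasible plan with costs of at most $(1+\delta)^2(1+2\delta)opt$ that has the following property. In each period $t$, one of $I_{t-1}$ and $x_t$ can be marked, such that the marked variable of one period $v$ lies in $\Gamma$ and the other marked variables sum to at most $M$.*

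**Proof** By Theorem 10 and Lemma 8, there is a feasible plan with costs of at most $(1+\delta)^2opt$ in which the overlaps outside one period $v$ sum to at most $M$. In period $t$, mark $I_{t-1}$ if $I_{t-1}<x_t$, and mark $x_t$ otherwise. Let $\mu$ be the overlap of $v$. If $\mu\le2M$, we are done.

Otherwise, let $u$ be the last period before $v$ in which the inventory is marked. It exists, because the first period with positive production is such a period. The variables $x_{u+1},\dots,x_{v-1}$ and $I_{u-1}$ are marked, so they sum to at most $M$. Since $I_{v-1}\ge\mu$ and $x_v\ge\mu$, inventory balance shows that

$$x_u,\ I_u,\ \dots,\ I_{v-1},\ x_v\ \ge\ \mu-M\ \ge\ \mu/2.\tag{9}$$

Moving $r$ units of production from $v$ to $u$ changes exactly the variables in (9), each by $\pm r$. Among them, only the marked variable of $v$ is marked. There are integers $r_1\le0\le r_2$ of absolute value at most $\delta\mu$ that each put this variable in $\Gamma$.

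The upper bound that (5) gives on the change in emissions is linear in $r$, so it is nonpositive for $r_1$ or for $r_2$. We make that move. By (9), every variable changes by at most a fraction $2\delta$ of its value. By (5), the costs therefore grow by a factor of at most $1+2\delta$. □

Let $X_t=D_t+I_t$ be the cumulative production in this plan. Given $t$, let $\tau\ge t$ be the first index such that $\tau=T$ or $I_\tau$ is marked. Then

$$X_t=D_\tau+I_\tau-x_{t+1}-\dots-x_\tau,$$

where every variable on the right is either $I_T=0$ or the marked variable of a period after $t$. Define

$$\mathcal X_0=\{D_\tau+i:\ 0\le\tau\le T,\ i\in\mathbb Z,\ |i|\le M\},\qquad\mathcal X=\{X\pm\mu:\ X\in\mathcal X_0,\ \mu\in\Gamma\}.$$

It follows that $X_t\in\mathcal X$ for all $t$, and that $X_v\in\mathcal X_0$.

### 5.2 FPTAS for general costs and emissions

We build a network with nodes $(t,X)$, where $0\le t\le T$, $X\in\mathcal X$ and $D_t\le X\le D$. For $X'\le X$, there is an arc from $(t-1,X')$ to $(t,X)$ in each of the following cases:

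1. one of $X'-D_{t-1}$ and $X-X'$ is at most $M$;
2. one of these two numbers lies in $\Gamma$, and $X\in\mathcal X_0$.

This arc has costs $p_t(X-X')+h_t(X-D_t)$ and emissions $\hat p_t(X-X')+\hat h_t(X-D_t)$. Every path from $(0,0)$ to $(T,D)$ is a plan, and the plan of Lemma 12 is such a path.

It remains to approximate the minimum costs $opt'$ of a path with emissions of at most $\hat C$. We use the scaling method for restricted shortest paths (Hassin, 1992; Lorenz and Raz, 2001).

First, find by binary search the smallest arc cost $\ell$ such that the arcs with costs of at most $\ell$ contain a feasible path. Then $\ell\le opt'\le T\ell$. If $\ell=0$, this path is optimal.

Otherwise, do the following for each $U=\ell,2\ell,\dots,2^{\lfloor\log_2T\rfloor}\ell$. Give an arc $a$ with costs $\kappa_a$ the rounded costs $\tilde\kappa_a=\lfloor T\kappa_a/(\delta U)\rfloor$, and denote its emissions by $\hat\kappa_a$. For every node $n$ and every integer budget $0\le b\le2T/\delta$, compute

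$$f(n,b)=\min_{a=(n,n'):\ \tilde\kappa_a\le b}\{\hat\kappa_a+f(n',b-\tilde\kappa_a)\},\qquad f((T,D),b)=0.$$

Take the smallest $b$ with $f((0,0),b)\le\hat C$, if there is one, and recover its path by backtracking. Finally, return the cheapest path found.

**Correctness of the approximation**

Emissions are never rounded, so the result is feasible. One of the values of $U$ satisfies $U\le opt'<2U$. For this $U$, an optimal path has rounded costs of at most $T\,opt'/(\delta U)<2T/\delta$, so a path is found whose rounded costs are no higher. Rounding loses less than $\delta U/T$ on each of its $T$ arcs. Its true costs are therefore at most

$$opt'+\delta U\le(1+\delta)^3(1+2\delta)opt\le e^{\varepsilon/2}opt\le(1+\varepsilon)opt.$$

**Running time**

We have $|\mathcal X_0|=\mathcal O(TM)$ and $|\mathcal X|=\mathcal O(TM|\Gamma|)$. Each node has $\mathcal O(M)$ incoming arcs of the first type, and each node with $X\in\mathcal X_0$ has $\mathcal O(|\Gamma|)$ incoming arcs of the second type. So there are $N=\mathcal O(T^2M^2|\Gamma|)$ nodes and arcs.

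Finding $\ell$ takes $\mathcal O(N\log N)$ time, and the recursions take $\mathcal O(NT\delta^{-1}\log(2T))$ time in total. Since $M=\mathcal O(\delta^{-1}\log^2(1/\delta))$, we obtain the following result, in which $\tilde{\mathcal O}$ hides factors that are polylogarithmic in $T$, $1/\varepsilon$ and $\log D$.

**Theorem 13** *A feasible plan for ELSEC-INT with costs of at most $(1+\varepsilon)opt$ can be found with $\tilde{\mathcal O}(T^3\varepsilon^{-4}\log D)$ arithmetic operations and evaluations of the cost and emission functions at integers.*

Up to logarithmic factors, the dependence on $T$ equals that of the general FPTAS of Retel Helmrich et al. for divisible items, while the dependence on $\varepsilon$ is worse. Their algorithm solves an equation in the cost functions to split the demand in the double-sourcing period. Ours needs only function values.

## 6 Conclusions & further research

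We have determined what happens to the single double-sourcing period of ELSEC when items are indivisible. For integer data, the number of double-sourcing periods that can be forced is given exactly by a Fibonacci threshold. For real data, it is $(1+o(1))\log_\varphi(1/\varepsilon)$ if a relative error $\varepsilon$ in the costs is accepted. This structure leads to an FPTAS for general concave costs and emissions.

The bounds in Theorem 10 differ by a factor of order $k^4$, and we do not know whether $\rho(k)=\Theta(\varphi^{-k})$. We have not optimised the constants or implemented the FPTAS. Finally, the golden ratio comes from the shape of the lot-sizing network, through Lemma 3. It would be interesting to know which constant replaces it in production-distribution networks with several echelons.

## A Proof of Lemma 9

The pigeonhole argument of Theorem 4 gives a move with a tiny effect on the costs. However, this move need not empty any variable, and the emission constraint dictates its direction. To measure progress, we add a logarithmic penalty, a familiar way to promote sparsity (see, e.g., Candès et al., 2008). We then construct moves that are large enough to be detected by its curvature.

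Write $F=F_{k+2}$, so that $F\ge2^{13}k^4$. In particular, $k\ge2$ and $F/2>2k$. If $C(z)>0$, scale the costs so that $C(z)=1$. If $C(z)=0$, then $\gamma=0$. In both cases $\gamma\cdot c\le1$, and by Lemma 2 it suffices to find a $w\in W$ with a zero entry such that

$$\hat\gamma\cdot w\le\hat\gamma\cdot c,\qquad\gamma\cdot w\le\gamma\cdot c+\theta_k.\tag{10}$$

Let $\eta=2^{11}k^2/F$ and $\psi(y)=\ln(1+\min\{y,F\})$. The function $\psi$ is concave on $[0,\infty)$, and $0\le\psi\le k$ because $F\le2^k$. Let $w$ minimise

$$\gamma\cdot w+\eta\sum_e\psi(w_e)\tag{11}$$

over the finite set $\{w\in W:\hat\gamma\cdot w\le\hat\gamma\cdot c\}$. Comparing $w$ with $c$ gives

$$\gamma\cdot w\le\gamma\cdot c+2k^2\eta=\gamma\cdot c+\theta_k/2\le3/2.\tag{12}$$

If $w$ has a zero entry, we are done. So assume that $w_e\ge1$ for all $e$, and let $L=\{e:w_e<F/2\}$. We distinguish two cases.

**Case 1: $L$ has at least three components.** The vector $w'$ of Lemma 7 must then have a zero entry. It satisfies $\hat\gamma\cdot w'\le\hat\gamma\cdot w$ and

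$$\gamma\cdot w'\le\gamma\cdot w+\frac2F\,\gamma\cdot w\le\gamma\cdot c+\frac{\theta_k}2+\frac3F\le\gamma\cdot c+\theta_k.$$

So $w'$ satisfies (10).

**Case 2: $L$ has at most two components.** We show that this case cannot occur.

**Claim 14** *There is a set $\mathcal G\subseteq\mathbb Z^k$ with $|\mathcal G|\ge F/2$ such that, for any two distinct members $r$ and $r'$, the vector $y=B(r-r')$ satisfies*

*(i) $|y_f|\le w_f$ for every edge $f$;*

*(ii) $|y_e|\ge w_e/(4k)$ for some $e\in L$.*

**Proof** Let $\mathcal T$ be a minimum spanning tree of $H$ with respect to the weights $w$. Since $L$ has at most two components, at most one edge of $\mathcal T$ lies outside $L$. Call an edge of $\mathcal T\cap L$ *short* if $w_e<2k$, and *long* otherwise. Let $m\le k$ be the number of long edges.

A vector $s$ is determined by the values of $Bs$ on $\mathcal T$. For $s\in\mathcal F$, each of these values has at most two possibilities, and at most $m+1$ tree edges are not short. Hence there is a subset $\mathcal F_0\subseteq\mathcal F$ of at least $F/2^{m+1}$ vectors, any two of which give different values on some short edge.

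For a long edge $e$, let $S_e$ be the vertex set of the component of $\mathcal T-e$ that does not contain 0. Let $s^e$ equal $\lfloor w_e/(2k)\rfloor$ on $S_e$ and 0 elsewhere. Then $Bs^e$ is nonzero only on the edges with exactly one end in $S_e$. The only tree edge among them is $e$. Each of them has weight at least $w_e\geq2k$, because $\mathcal T$ is a minimum spanning tree. Therefore,

$$|(Bs^e)_f|\le\frac{w_f}{2k}\ \text{ for all }f,\qquad(Bs^e)_f=0\ \text{ if }w_f<2k.\tag{13}$$

Let $\mathcal G$ consist of the vectors $s+\sum_{e\in J}s^e$, where $s\in\mathcal F_0$ and $J$ is a set of long edges. Consider two different pairs $(s,J)$ and $(s',J')$, and the corresponding vector $y$. By Lemma 3 and (13), we have $|y_f|\le1\le w_f$ if $w_f<2k$. Otherwise,

$$|y_f|\le1+\frac{m\,w_f}{2k}\le1+\frac{w_f}2\le w_f.$$

This proves (i).

If $s\ne s'$, then some short edge $e$ has $|y_e|=1>w_e/(2k)$. If $s=s'$, then an edge $e$ that lies in exactly one of $J$ and $J'$ has $|y_e|=\lfloor w_e/(2k)\rfloor\ge w_e/(4k)$. This proves (ii).

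In particular, different pairs give different vectors, so $|\mathcal G|=2^m|\mathcal F_0|\ge F/2$. □

Let $\psi'_f$ be the right derivative of $\psi$ at $w_f$. It equals $1/(1+w_f)$ if $w_f<F$, and 0 otherwise. Let $\lambda_f=\gamma_f+\eta\psi'_f\ge0$.

Take two distinct members $r,r'$ of $\mathcal G$, ordered such that $y=B(r-r')$ satisfies $\hat\gamma\cdot y\le0$. By (i), $w+y$ is a candidate in the minimisation of (11). By concavity, $\psi(w_f+y_f)-\psi(w_f)\le\psi'_fy_f$ for every edge $f$.

For the edge $e$ in (ii) we can say more. We have $w_e+y_e\le2w_e<F$, and $\xi=y_e/(1+w_e)$ satisfies $1/(8k)\le|\xi|<1$. Since $\ln(1+\xi)\le\xi-\xi^2/4$ for $|\xi|<1$,

$$\psi(w_e+y_e)-\psi(w_e)=\ln(1+\xi)\le\psi'_ey_e-\frac1{256k^2}.$$

As $w$ minimises (11), it follows that

$$\lambda\cdot y\ge\frac{\eta}{256k^2}=\frac8F.$$

Hence the numbers $\lambda\cdot Br$, $r\in\mathcal G$, are pairwise at least $8/F$ apart. The largest and the smallest therefore differ by at least $(F/2-1)\cdot8/F\ge3$. On the other hand, by (i) and (12), they differ by at most

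$$\lambda\cdot w\le\gamma\cdot w+2k\eta\le\frac32+\frac12=2.$$

This contradiction rules out Case 2 and completes the proof. □
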